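# Learning to Incentivize Perfect-Knowledge Agents with a Single Fee

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the repeated principal-agent game of Dogan, Shen, and Aswani (2023), a principal attaches an incentive to each of $n$ bandit arms, and an agent with hidden rewards chooses the arm. Their main result is that the principal can achieve regret $O(\sqrt{T\log T})$. Earlier arguments for this bound first estimate the agent's rewards. We give a short proof that estimates none of them. The principal offers each arm its optimistic value minus one common fee, and lowers the fee whenever the agent picks an unpaid arm. A deterministic count and two elementary estimates on sample means give regret $O(\sqrt{nT\log T})$ with explicit constants. No bandit theorem is invoked. We also show that a change of policy is necessary, because the original $\epsilon$-greedy algorithm can incur regret $\Omega(T/\sqrt{\log T})$.

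## 1. Introduction

Healthcare providers, shippers, and conservation agencies pay others to take actions that they cannot take themselves. The payer (the principal) usually sees which action the recipient (the agent) takes, but not what the action is worth to the agent. Dogan et al. (2023) model this situation as a multi-armed bandit (MAB) game with unobserved agent rewards. Their Theorem 2 asserts that the principal can stay within $O(\sqrt{T\log T})$ of a fully informed oracle over $T$ periods.

The natural approach is to learn how much the agent must be paid for each action, and then to learn which action is worth its price. This paper addresses two questions:

1. Can the principal skip the first of these learning problems?
2. Does skipping it give a simpler proof of the regret bound?

The answer to both is yes.

### 1.1. Motivating Application

Consider the medical adherence example of Dogan et al. (2023). Suppose the provider offers, for every adherence level, the estimated savings from that level minus a common margin. Whichever paid level the patient selects, the provider keeps the margin, up to estimation error. The provider therefore has no need to predict the patient's choice. It only needs to find the largest margin at which the patient still accepts some payment.

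### 1.2. Main Contributions and Outline

***A policy with one fee.*** Section 2 states the model, and Section 3.1 gives the policy. It consists of one formula for the offers and one update for the fee, applied in every period.

***A short proof.*** Section 3.2 establishes the regret bound for arbitrary sub-Gaussian rewards and arbitrary tie-breaking. The complete proof is Appendix A.1. Its only tool beyond elementary inequalities is Ville's maximal inequality.

***Relation to the original statement.*** Theorem 2 of Dogan et al. (2023) names a particular $\epsilon$-greedy algorithm. Section 4 shows that the bound is false for that algorithm. What we prove is therefore the same guarantee, in the same model and against the same oracle, for a different policy. Section 4 also recovers their explicit inequality for our policy. Nothing in Section 4 is needed for the main proof.

### 1.3. Related Literature

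***Principal-Agent Bandits.*** Dogan et al. (2023) use a set-membership estimator of the agent's rewards, an identifiability analysis in three cases, and a covering argument. The simplest earlier proof of the regret rate that we know is due to Scheid et al. (2024); see also Wu et al. (2024). It has three parts:

- Locate the price of every arm by binary search, with a margin for ties.
- Reduce the remaining periods to a bandit with shifted rewards, accounting for the search phase and the pricing errors.
- Apply the regret theorem for the upper confidence bound (UCB) algorithm.

The rate $O(\sqrt{nT\log T})$ is theirs, and our contribution is the proof. We replace the first two parts by one observation about a decreasing scalar, and the third by two direct expectation bounds. There are no price estimates, phases, auxiliary bandit instances, or failure events. Their approach has advantages that ours lacks: it subsidizes only one arm at a time, and it also gives gap-dependent logarithmic bounds.

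Liu and Ratliff (2025) study agents who are themselves learning. Their elimination step offers the principal's sample means plus a constant, so that the agent's choice compares the arms. This is the closest earlier use of offers like ours that we know, although their algorithm still searches for each arm's price.

***Franchise Contracts and Posted Prices.*** Giving an informed agent the value of its action, less a fixed fee, is a classical idea in contract theory (e.g., Loeb and Magat 1979). Learning a price from acceptances and refusals is studied by Kleinberg and Leighton (2003). Amin et al. (2013) analyze a rule that lowers the price after each refusal. We combine these ideas with optimistic reward estimates.

***Optimistic Indices.*** Exploration bonuses of order roughly $\sqrt T/k$ after $k$ pulls appear in Simchi-Levi et al. (2022), who also show that the noise level need not be known. Bounding the worst underestimate of the best arm by a maximal inequality follows the analysis of the MOSS policy (Audibert and Bubeck 2009; Lattimore and Szepesvári 2020, Chapter 9).

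### 1.4. Mathematical Notation

Vectors are boldfaced, $x^+=\max\{x,0\}$, and $\mathbb 1(\cdot)$ is the indicator function. Logarithms are natural. We write $L=1+\log T$, so that $\sum_{k=1}^T 1/k\le L$.

## 2. The Repeated Game and Principal's Regret

### 2.1. The Repeated Game

The arms are $\mathcal A=\{1,\dots,n\}$. The agent has a private reward vector $\mathbf r^0\in[R_{\min},R_{\max}]^n$, and we put $R=R_{\max}-R_{\min}$. In each period $t=1,\dots,T$, the principal posts incentives $\boldsymbol\pi_t=(\pi_{t,a})_{a\in\mathcal A}$. The agent then chooses

$$
i_t\in\operatorname*{arg\,max}_{a\in\mathcal A}\,(r^0_a+\pi_{t,a}),
$$

with ties broken arbitrarily. The principal observes $i_t$, pays $\pi_{t,i_t}$, and collects a random reward with unknown mean $\theta^0_{i_t}$. The means lie in a known compact set, which we enclose in an interval $[\underline\theta,\overline\theta]$ of length $\Delta>0$.

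**Assumption 1.** Incentives may take any value in an interval of length $W>R$, normalized to be $[0,W]$.

**Assumption 2.** The successive rewards $X_{a,1},X_{a,2},\dots$ of each arm $a$ are independent and sub-Gaussian with mean $\theta^0_a$. That is, for some $\sigma>0$,

$$
\mathbb E\,e^{u(X_{a,k}-\theta^0_a)}\le e^{u^2\sigma^2/2}\qquad\text{for all }u\in\mathbb R .
$$

The principal need not know $\sigma$. We write $\overline X_{a,k}$ for the average of the first $k$ rewards of arm $a$.

### 2.2. The Oracle

The *price* of arm $a$ is $p_a=\max_j r^0_j-r^0_a\in[0,R]$. The agent never chooses $a$ for less than $p_a$. When offered more than $p_a$, the agent strictly prefers $a$ to every arm whose incentive is zero. Let

$$
V^*=\max_{a\in\mathcal A}\,(\theta^0_a-p_a),
$$

and fix a maximizer $a^*$. We define

$$
\mathrm{Regret}(T)=\sum_{t=1}^T\big(V^*-\theta^0_{i_t}+\pi_{t,i_t}\big). \tag{1}
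$$

We call the $t$-th summand the *loss* in period $t$. It is nonnegative. The oracle of Dogan et al. (2023) earns $V^*-\varsigma$ per period, where $\varsigma>0$ is an arbitrarily small tie-breaking premium. An upper bound on (1) therefore bounds their regret for every $\varsigma$.

**Remark 1.** Dogan et al. (2023) use the incentive interval $[R_{\min},R_{\max}+\gamma]$ with $\gamma>0$, whose length exceeds $R$. To use that interval, add $R_{\min}$ to all our offers, which leaves the agent's choices unchanged. If $R_{\min}\le0$, as the zero offers of their oracle require, this can only reduce the regret. If $R_{\min}>0$, our bounds hold against the best value available in that interval, which is $V^*-R_{\min}$.

## 3. Principal's Single-Fee Incentive Framework

### 3.1. Principal's Algorithm

Fix any $\lambda>0$, and set

$$
b=\lambda\sqrt{\frac{T}{nL}},\qquad \delta=\frac{\Delta}{\sqrt T}.
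$$

Suppose arm $a$ has been chosen $k$ times before period $t$. Its *index* $U_{t,a}$ is $\overline\theta$ if $k=0$. Otherwise, $U_{t,a}$ is the point of $[\underline\theta,\overline\theta]$ nearest to $\overline X_{a,k}+b/k$.

> **Algorithm 1 (Principal's Single-Fee Algorithm).** Start with the fee $v_1=\overline\theta-\delta$. In each period $t$:
>
> 1. Offer $\pi_{t,a}=\min\{W,\ (U_{t,a}-v_t)^+\}$ on every arm $a$.
> 2. Observe $i_t$ and its reward, and set $v_{t+1}=v_t-\delta\,\mathbb 1(\pi_{t,i_t}=0)$.

We call a period *unpaid* if $\pi_{t,i_t}=0$, and *paid* otherwise. The principal never selects a target arm.

### 3.2. Regret Bound

Two quantities measure the errors of the indices:

$$
D=\max_{t\le T}\,(\theta^0_{a^*}-U_{t,a^*})^+,
\qquad
G=\sum_{t=1}^T(U_{t,i_t}-\theta^0_{i_t})^+ .
$$

The first is the worst underestimate of the best arm. The second is the total overestimate of the chosen arms.

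**Proposition 1.** *On every sample path, Algorithm 1 satisfies*

$$
\mathrm{Regret}(T)\le 2\Delta\sqrt T+TD+G .
$$

The reason is that the fee stops falling once it is below $V^*-D$. From then on the offer on $a^*$ exceeds its price, so the agent accepts some payment. This is the only step that involves the agent's preferences.

**Lemma 1.** *However the arms are chosen, the indices satisfy*

$$
\mathbb E D\le\frac{\sigma^2}{2b},
\qquad
\mathbb E G\le n\Delta+nbL+\sigma\sqrt{nTL}.
$$

Substituting the lemma into the proposition gives the main result.

**Theorem 1 (Finite-Sample Regret Bound).** *Under Assumptions 1 and 2, for every $T\ge1$ and $\lambda>0$, Algorithm 1 satisfies*

$$
\mathbb E\,\mathrm{Regret}(T)\le \kappa\sqrt{nT(1+\log T)}+\Delta\big(2\sqrt T+n\big),
\qquad \kappa=\lambda+\sigma+\frac{\sigma^2}{2\lambda}. \tag{2}
$$

**Remark 2.** Every fixed $\lambda$ gives the rate $O(\sqrt{T\log T})$, uniformly in $\mathbf r^0$ and $\boldsymbol\theta^0$. If $\sigma$ is known, the choice $\lambda=\sigma$ gives $\kappa=2.5\sigma$.

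**Remark 3.** If $T$ is unknown, restart the algorithm on blocks of lengths $1,2,4,\dots$. Losses are nonnegative, so an unfinished block costs no more than a finished one. Summing (2) over the blocks multiplies the square-root terms by at most $2+\sqrt2$, and the term $n\Delta$ by at most $1+\log_2T$. The rate is unchanged.

## 4. Comparison with the Original Statement

Theorem 2 of Dogan et al. (2023) states a bound of the form

$$
\frac{8}{\sqrt\alpha}\sqrt{T\log T}+c_1\sqrt T+c_2\log T+c_3, \tag{3}
$$

where $c_1,c_2,c_3$ are positive and do not depend on $T$ or $\varsigma$.

The constant $\alpha>0$ is left unspecified. It comes from their identifiability condition, which concerns candidates $\mathbf s\in[-R,R]^n$ with $s_1=0$ for the vector $\mathbf s^0=(r^0_a-r^0_1)_{a\in\mathcal A}$. The condition says that if $\|\mathbf s-\mathbf s^0\|_\infty>\beta$, then the agent's response to independent uniform offers contradicts $\mathbf s$ with probability at least $\alpha\beta^2$. It remains true when $\alpha$ is decreased.

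**Corollary 1.** *Let $T\ge n\ge2$. The expected regret of Algorithm 1 is at most the first term of (3) whenever*

$$
\alpha\le \frac{64}{n\,(1.6\kappa+4\Delta)^2}.
$$

*If $\sigma,\Delta\le R$ and $\lambda=R$, this includes every $\alpha$ for which the identifiability condition holds for all agents.*

Some dependence on $\sigma$ is unavoidable, since for constant $\mathbf r^0$ the game contains an ordinary bandit problem (see Lattimore and Szepesvári 2020, Chapter 15).

We next explain why the original algorithm cannot be kept. It begins with $n$ initialization periods. Afterwards, period $t$ *explores* with uniform offers with probability $\min\{1,m/t\}$, where $m\ge4$ is a constant. Otherwise the period *exploits*: one arm is offered at least $2\beta_t$ and the others are offered zero. Here

$$
\beta_t=\sqrt{\frac{\log(\eta_t-1)}{\alpha(\eta_t-1)}},
$$

and $\eta_t$ is the number of exploration periods before $t$.

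**Proposition 2.** *Let $n=2$, $[R_{\min},R_{\max}]=[0,2]$, $\gamma=1$, $\mathbf r^0=(0,0)$, and $\boldsymbol\theta^0=(1,0)$. For all $m\ge4$, $\alpha>0$, and $T\ge5$, the $\epsilon$-greedy algorithm of Dogan et al. (2023) satisfies*

$$
\mathbb E\,\mathrm{Regret}(T)\ge (T-2-4m\log T)\sqrt{\frac{\log2}{4\alpha m\log T}} .
$$

For large $T$, this exceeds (3) by more than $1$, so the stated bound fails for every $\varsigma\le1/T$. The gap in the original proof is the step that bounds sums over exploitation periods by integrals in $\eta_t$. That step treats $\eta_t$ as growing by one with each term, whereas $\eta_t$ does not change during exploitation.

## 5. Conclusion and Future Directions

A principal can attain regret $O(\sqrt{nT\log T})$ without estimating the agent's rewards, because one decreasing fee is enough to set the payments. The proof uses only one property of the agent: when the offer on $a^*$ exceeds its price, the agent takes some paid arm. It would be interesting to extend the argument to learning agents, who violate this property occasionally. Another question is whether a different fee update can also give gap-dependent logarithmic regret.

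## Appendix A. Proofs of All Results

### A.1. Results in Section 3

**Proof of Proposition 1.** Suppose $v_t<V^*-D$. Then $U_{t,a^*}-v_t>\theta^0_{a^*}-V^*=p_{a^*}$. Also $W>p_{a^*}$, so $\pi_{t,a^*}>p_{a^*}$. The agent thus strictly prefers $a^*$ to every arm with zero incentive, so the period is paid and the fee does not move. Since $v_1\ge V^*-\delta$ and the fee falls in steps of $\delta$,

$$
v_t\ge V^*-D-\delta\qquad\text{for all }t .
$$

In a paid period, $\pi_{t,i_t}\le U_{t,i_t}-v_t$, so the loss is at most $\delta+D+U_{t,i_t}-\theta^0_{i_t}$. These periods contribute at most $\Delta\sqrt T+TD+G$.

In the $j$-th unpaid period, $\overline\theta-j\delta=v_t\ge U_{t,i_t}\ge\underline\theta$, so $j\le\sqrt T$. Each such period has loss $V^*-\theta^0_{i_t}\le\Delta$. These periods contribute at most $\Delta\sqrt T$. ∎

**Proof of Lemma 1.** Truncation to $[\underline\theta,\overline\theta]$ increases neither an underestimate nor an overestimate of $\theta^0_a$. We use the inequality of Ville (1939): a nonnegative supermartingale with $M_0=1$ satisfies $\mathbb P(\sup_kM_k\ge y)\le1/y$ for every $y>0$.

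*Bound on $D$.* Fix $x>0$, and let $u=2x/\sigma^2$ and $S_k=k(\theta^0_{a^*}-\overline X_{a^*,k})$. Since $ux=u^2\sigma^2/2$, Assumption 2 makes $M_k=e^{u(S_k-xk)}$ a supermartingale with $M_0=1$. If $D>x$, then $S_k-xk>b$ for some $k\ge1$. Hence

$$
\mathbb P(D>x)\le e^{-ub}=e^{-2bx/\sigma^2}.
$$

Integrating over $x>0$ gives $\mathbb ED\le\sigma^2/(2b)$.

*Bound on $G$.* Label each period by $(a,k)$, where $a$ is the chosen arm and $k$ is its number of earlier pulls. No label occurs twice. A period with $k=0$ contributes at most $\Delta$ to $G$. Any other period contributes at most $b/k+|\overline X_{a,k}-\theta^0_a|$. Applying the Cauchy–Schwarz inequality to these at most $T$ absolute errors gives

$$
G\le n\Delta+nbL+\Big(T\sum_{a\in\mathcal A}\sum_{k=1}^T(\overline X_{a,k}-\theta^0_a)^2\Big)^{1/2}.
$$

Since $\overline X_{a,k}$ has variance at most $\sigma^2/k$, the double sum has expectation at most $n\sigma^2L$. Jensen's inequality completes the proof. ∎

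**Proof of Theorem 1.** Take expectations in Proposition 1 and apply Lemma 1. The choice of $b$ gives $nbL=\lambda\sqrt{nTL}$ and $T\sigma^2/(2b)=\frac{\sigma^2}{2\lambda}\sqrt{nTL}$, which yields (2). ∎

### A.2. Results in Section 4

**Proof of Corollary 1.** For $T\ge n\ge2$, we have $\sqrt L\le1.6\sqrt{\log T}$ and $2\sqrt T+n\le3\sqrt{nT}\le4\sqrt{nT\log T}$. The bound (2) is therefore at most $(1.6\kappa+4\Delta)\sqrt{nT\log T}$, which proves the first claim.

If $\sigma,\Delta\le R=\lambda$, then $1.6\kappa+4\Delta\le8R$. It thus suffices to show that $\alpha\le1/(nR^2)$. Take $\mathbf s^0=\mathbf 0$ and $\mathbf s=(0,\dots,0,-R)$. The agent's response can contradict $\mathbf s$ only if the agent chooses arm $n$, which has probability $1/n$ under uniform offers. Hence $\alpha\beta^2\le1/n$ for every $0<\beta<R$. Letting $\beta\uparrow R$ finishes the proof. ∎

**Proof of Proposition 2.** Here $V^*=1$ and all offers are nonnegative, so every loss is nonnegative. Let $K=4m\log T$.

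Periods 3 and 4 explore surely, and period 5 explores with probability at least $4/5$. The total number of exploration periods has mean at most $\sum_{t=3}^Tm/t\le K/4$. By Markov's inequality, it exceeds $K$ with probability at most $1/4$. So, with probability greater than $1/2$, period 5 explores and there are at most $K$ exploration periods.

On this event, there are at least $T-2-K$ exploitation periods, and each has $3\le\eta_t\le K$. In each of them the agent takes the only subsidized arm, so the loss is at least $2\beta_t\ge2\sqrt{(\log2)/(\alpha K)}$. Taking expectations gives the claim. ∎
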